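# The Optimal Rate of Quantile Crossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of two conditional quantiles can cross. We determine how far the choice of function class can suppress this. Fix any two quantile levels, and let the input dimension be at least of the order of $\log m$, where $m$ is the sample size. For kernel quantile regression, the worst-case crossing does not tend to zero: for every bounded kernel, regularized so that it generalizes and can fit a single coordinate, some distribution makes the estimates cross by a constant amount. Non-crossing constraints can then cost a constant amount of risk, and can violate the quantile property by a constant. Over all bounded classes that contain the coordinate functions, convex or not, the optimal worst-case value of crossing plus excess risk is of exact order $1/\log m$. Separate empirical risk minimization in a convex class attains this rate, with excess risk of nearly parametric order.

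**Keywords:** quantile regression, quantile crossing, kernel methods, minimax rates, estimation with constraints

## 1. Introduction

Conditional quantiles are commonly estimated by minimizing the pinball loss of Koenker and Bassett (1978) over a function class. Takeuchi et al. (2006) used a reproducing kernel Hilbert space (RKHS) with a free offset. Their risk bound does not involve the input dimension, and their estimate has the *quantile property*: the right fraction of the responses lies below it. However, the estimate for a lower level may exceed the estimate for a higher one.

### 1.1 Motivation

Takeuchi et al. (2006, Section 3.1) remove such crossings by linear constraints, and note that their guarantee of the quantile property is then lost. In their experiments the constraints changed little, because the separate estimates hardly crossed. One might hope that a well-chosen class makes crossing negligible for every distribution, as it does the excess risk.

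Earlier work supports this hope in two situations. In a correctly specified linear model, crossings between fixed levels disappear and the constraints are asymptotically harmless (Neocleous and Portnoy, 2008; Bondell et al., 2010). For classes or penalties that respect pointwise maxima and minima, the estimates are automatically ordered. This principle goes back to Topkis (1978). It covers isotonic estimates (Mösching and Dümbgen, 2020) and total variation denoising (Ghoshal and Chatterjee, 2026).

Other work modifies the estimator, by sorting (Chernozhukov et al., 2010), coupling the levels (Sangnier et al., 2016), tightening the constraints (Aubin-Frankowski and Szabó, 2020), or recalibrating online (Ding et al., 2025). We know of no published lower bound on crossing that holds for every kernel or every class. Nor do we know of a class that learns quickly in high dimension and whose crossing vanishes uniformly over distributions. This paper has three aims:

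- To show that every kernel admits a constant amount of crossing in logarithmic dimension, even between levels as distant as $0.1$ and $0.9$ (Theorem 5 and Corollary 6).
- To show that non-crossing constraints can destroy the quantile property by a constant, again for every kernel (Corollary 7).
- To prove that the best rate available to any function class is $\Theta(1/\log m)$ (Theorem 8).

The lower bounds rest on one idea. A class whose estimates hardly cross can compute approximate pointwise maxima of its own members. Iterating this operation produces more functions than the class can contain. The main work is to keep the errors from multiplying.

### 1.2 Notation and Basic Definitions

Inputs lie in $\mathcal X=[0,1]^d$ and responses in $[-1,1]$. The sample consists of $m$ independent draws from a distribution $p$. We fix levels $0<\tau<\tau'<1$ and put
$$\kappa:=\min\{\tau,\ (\tau'-\tau)/2,\ 1-\tau'\}\le\tfrac14,\qquad K:=3/\kappa\ge 12 .$$
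The letters $c,C$ denote positive constants that depend only on the two levels. We write $\vee$ and $\wedge$ for pointwise maximum and minimum. The pinball loss is $l_\tau(\xi)=\tau\xi+(-\xi)_+$, and the risk is $R_\tau[f]=\mathbf E_p\,l_\tau(y-f(x))$.

**Definition 1 (Crossing)** *The crossing of a lower estimate $f$ and an upper estimate $g$ is* $\mathrm{Cr}[f,g]:=\mathbf E_p\,(f(x)-g(x))_+$.

Crossing is proportional to the risk saved by sorting the two estimates (compare Fakoor et al., 2023). Indeed, the formula for $l_\tau$ gives
$$R_\tau[f]+R_{\tau'}[g]-R_\tau[f\wedge g]-R_{\tau'}[f\vee g]=(\tau'-\tau)\,\mathrm{Cr}[f,g].\tag{1}$$

**Definition 2 (Model)** *A model is a class $\mathcal F$ of functions on $\mathcal X$ that contains the constants, is closed under adding constants, and satisfies $\sup f-\inf f\le1$ for all $f\in\mathcal F$. The excess risk in the model is $\mathcal E_\tau[f]:=R_\tau[f]-\inf_{\mathcal F}R_\tau$.*

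After rescaling, any uniformly bounded class supplemented by a free offset gives a model. Let $\mathcal F_0=\{f\in\mathcal F:f(0)=0\}$. With independent uniform signs $\sigma_i$, define
$$\hat{\mathcal R}(\mathcal F;x_1,\dots,x_m):=\mathbf E_\sigma\sup_{f\in\mathcal F_0}\frac1m\sum_{i=1}^m\sigma_if(x_i)+\frac2{\sqrt m},$$
and let $\mathcal R_m(\mathcal F)$ be its supremum over the points. The second term pays for the offset, so $\hat{\mathcal R}$ bounds the Rademacher average of $\{f\in\mathcal F:|f|\le2\}$.

We use the following standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Rademacher averages are unchanged by convex hulls, subadditive under sums of classes, and not increased by composition with a 1-Lipschitz map. For $n$ functions bounded by 1, they are at most $\sqrt{2\log n/m}$. An empirical risk minimizer in a model is bounded by 2 and satisfies
$$\mathbf E\,\mathcal E_\tau[\hat f_\tau]\le2\mathcal R_m(\mathcal F).\tag{2}$$
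In upper bounds we assume measurability, and allow an arbitrarily small tolerance if a minimum is not attained.

### 1.3 Examples

**Straight lines.** Give the points $0,\frac12,1$ masses $0.49,0.49,0.02$. Let $y$ be a uniform sign at $x=0$, and let $y=0$ at the other two points. The best lines at levels $0.1$ and $0.9$ are $2x-1$ and $1-2x$. Their crossing is $0.04$, so more data will not remove it.

**Lipschitz functions.** The functions that are 1-Lipschitz in the maximum norm form a model closed under $\vee$ and $\wedge$. By (1), their crossing is at most $(\mathcal E_\tau+\mathcal E_{\tau'})/(\tau'-\tau)$. But $\mathcal R_m$ is at least of order $m^{-1/d}$, which is constant once $d\ge\log_2m$. The question is what can be achieved between these two extremes.

## 2. Crossing and Pointwise Maxima

This section turns small crossing into an approximate maximum operation.

### 2.1 Test Distributions

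Let $Z\subset\mathcal X$ be finite, let $\mu$ be a probability measure on $Z$, and let $f,g$ be functions. Define $p(f,g,\mu)$ by drawing $x\sim\mu$ and setting
$$y=\begin{cases}f(x)&\text{with probability }(\tau+\tau')/2,\\ (f\vee g)(x)&\text{otherwise.}\end{cases}$$
The two conditional quantiles are $f$ and $f\vee g$.

**Lemma 3 (Sharp Minima)** *Under $p(f,g,\mu)$, every function $h$ satisfies*
$$\kappa\,\mathbf E|h-f|\le R_\tau[h]-R_\tau[f],\qquad \kappa\,\mathbf E|h-f\vee g|\le R_{\tau'}[h]-R_{\tau'}[f\vee g]\le\mathbf E|h-f\vee g| .$$

**Proof** The right derivative of $t\mapsto\mathbf E[l_\tau(y-t)\mid x]$ is $\Pr\{y\le t\mid x\}-\tau$. This is at most $-\kappa$ for $t<f(x)$ and at least $\kappa$ for $t\ge f(x)$. The same holds at level $\tau'$ around $(f\vee g)(x)$. The last inequality holds because the loss is 1-Lipschitz. ■

### 2.2 From Averages to Individual Points

A guarantee under every input distribution yields a pointwise guarantee for a mixture, as in the minimax view of boosting (Freund and Schapire, 1996). Below, a *random function* takes finitely many values in the indicated class.

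**Lemma 4 (Noisy Maximum)** *Let $\mathcal G$ be a class and $\delta>0$. Suppose that for every $\mu$ on $Z$ some $h\in\mathcal G$ satisfies, under $p(f,g,\mu)$,*
$$R_{\tau'}[h]\le R_{\tau'}[g]+\delta\quad\text{and}\quad\mathrm{Cr}[f,h]\le\delta.\tag{3}$$
*Put $\eta=6\delta$ and $v=(f-g)_+$. Then there is a random $h\in\mathcal G$ such that, at every point of $Z$,*
$$\mathbf E_h(f-h)_+\le\tfrac12(v+\eta),\qquad\mathbf E_h|h-f\vee g|\le K(v+\eta).\tag{4}$$
*If $\mathcal G$ is convex, $h$ can be taken deterministic.*

**Proof** Let $w=\eta/(v+\eta)\le1$, and associate with $h$ the vector
$$\Psi(h):=\frac{2w}{\eta}(f-h)_++\frac{w}{K\eta}|h-f\vee g|\in\mathbb R^Z .$$
Given a probability measure $\mu_0$, apply (3) with $\mu=w\mu_0/\int w\,d\mu_0$. The normalizing constant is at most 1, so $\int w(f-h)_+\,d\mu_0\le\delta$. Lemma 3 also gives
$$\kappa\int w|h-f\vee g|\,d\mu_0\le\int wv\,d\mu_0+\delta\le\tfrac76\eta .$$
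Hence $\int\Psi(h)\,d\mu_0\le\frac13+\frac7{18}<1$.

The convex hull of $\Psi(\mathcal G)$ must therefore contain a vector with all entries below 1. Otherwise a separating hyperplane would supply a $\mu_0$ with $\int\Psi(h)\,d\mu_0\ge1$ for all $h$. The corresponding mixture satisfies (4). If $\mathcal G$ is convex, replace the mixture by its mean and use Jensen's inequality. ■

Where $g\ge f$, the output is close to $g$. Where $g<f$, it closes about half the gap, but it may overshoot by $K$ times the gap. Both lower bounds have to cope with this overshoot.

## 3. Kernel Estimates

Let $\mathcal H$ be the RKHS of any kernel with $k(x,x)\le1$. To leave the offset unpenalized, we use the Hilbert seminorm
$$\|f\|:=\inf\{\|g\|_{\mathcal H}:f-g\text{ is constant}\},$$
with balls $B(r)=\{f:\|f\|\le r\}$. A *literal* is a function $x\mapsto x_j$ or $x\mapsto1-x_j$. All distributions in this section have inputs in $V=\{0,1\}^d$. Put
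$$a:=\frac1{48K},\qquad\delta_0:=\frac{a^2}{6}.$$

### 3.1 A Lower Bound for Every Kernel

We construct a distribution whose true $\tau$-quantile is an affine function of at most two coordinates, while every good kernel fit at level $\tau'$ dips below that function.

**Theorem 5 (Kernel Balls)** *Let $0<r\le\bar r$ and $d\ge C(\bar r/r)^2\log(2+r)$. There are literals $\ell,\ell'$, a measure $\mu$ on $V$, and a function $g\in B(r)$ with $|g|\le1$ on the support of $\mu$, for which the following holds. With $f=-(\ell+\ell')/2$, under $p(f,g,\mu)$, every $h\in B(\bar r)$ satisfies*
$$R_{\tau'}[h]>R_{\tau'}[g]+\delta_0\quad\text{or}\quad\mathrm{Cr}[f,h]>\delta_0 .$$

**Proof** Suppose not. Then Lemma 4 applies with $\mathcal G=B(\bar r)$ to every such $f$, every $Z\subset V$, and every $g\in B(r)$ bounded by 1 on $Z$. Here $\eta=a^2$, so $K\eta=a/48$.

Say that $g\in B(r)$ *represents* $U\subset Z$ on $Z$ if
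$$-3a\le g\le-a\ \text{ on }U,\qquad0\le g\le1\ \text{ on }Z\setminus U .$$
Call $\chi:Z\to\{\pm1\}$ *available* if both of its level sets are represented. We will build a subcube with too many available parity functions.

*Step 1: restricting to a cell.* Let $g$ represent $U$, and put $W=U\cap\{\ell'=0\}$. For $f=-(\ell+\ell')/2$, the gap $v=(f-g)_+$ lies in $[a,3a]$ on $W\cap\{\ell=0\}$ and vanishes elsewhere on $Z$. Lemma 4 gives $h\in B(\bar r)$ with
$$\tfrac12(a-\eta)\le h-g\le3a+K(3a+\eta)\ \text{ on }W\cap\{\ell=0\},\qquad|h-g|\le\tfrac a{48}\ \text{ elsewhere on }Z.\tag{5}$$

*Step 2: reducing the norm.* Let $Z$ be a subcube, and choose a block of $N=\lceil(192\,\bar r/r)^2\rceil$ of its free coordinates. For each $j$ in the block, let $h_j^+$ and $h_j^-$ be the functions from Step 1 for $\ell=1-x_j$ and $\ell=x_j$. For $z\in\{0,1\}^N$ put
$$u_W:=\frac1N\sum_j(2z_j-1)(h_j^+-h_j^-).$$
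Let $Z^z$ be the subcube of $Z$ on which the block equals $z$. On $Z^z$, each summand is the value of $h-g$ for a literal equal to 0, minus its value for a literal equal to 1. Thus (5) yields
$$a/3\le u_W\le4Ka\ \text{ on }Z^z\cap W,\qquad|u_W|\le a/24\ \text{ on }Z^z\setminus W.\tag{6}$$
For uniform $z$ the cross terms cancel, so $\mathbf E_z\|u_W\|^2\le4\bar r^2/N$. By Markov's inequality,
$$\Pr_z\{\|u_W\|>r/24\}\le1/16.\tag{7}$$

*Step 3: doubling.* Let $\chi$ be available on $Z$, and let $s=2x_i-1$ for a free coordinate $i$ outside the block. Apply Steps 1 and 2 to each of the four cells $\{\chi=\pm1\}\cap\{s=\pm1\}$. By (7), with probability at least $3/4$ all four functions $u_W$ have norm at most $r/24$.

In that event, for any two distinct cells, the function
$$-2a+12(u_{W_1}+u_{W_2})$$
belongs to $B(r)$. By (6), its values on $Z^z$ lie in $[0,48Ka]=[0,1]$ on $W_1\cup W_2$, and in $[-3a,-a]$ elsewhere. It therefore represents the complement of $W_1\cup W_2$. Each level set of $\chi$ and of $\chi s$ is such a complement. Hence both $\chi$ and $\chi s$ are available on $Z^z$.

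*Step 4: counting.* On $V$ the function $\chi=1$ is available, through the constants $-2a$ and $0$. Repeat Step 3 with a fresh sign $s$ and a fresh block in each round. In each round some $z$ works for at least three quarters of the current functions. After $n$ rounds, which use $n(N+1)$ coordinates, at least $(3/2)^n$ distinct products of the signs $s_1,\dots,s_n$ are available on a common subcube.

These products are orthonormal under the uniform measure on that subcube. Put $\psi_\chi=\mathbf E[\chi(x)k(x,\cdot)]\in\mathcal H$. If $\chi\ne1$ and $g$ represents $\{\chi=-1\}$, then $\mathbf E\chi=0$ gives
$$a/2\le\mathbf E[\chi g]\le r\|\psi_\chi\|_{\mathcal H}.$$
Bessel's inequality gives $\sum_\chi\|\psi_\chi\|^2_{\mathcal H}\le\mathbf Ek(x,x)\le1$. Hence $(3/2)^n\le1+4r^2/a^2$. The assumption on $d$ permits enough rounds to contradict this. ■

Step 4 is the familiar obstruction to fitting many orthogonal functions with one kernel (see Ben-David et al., 2002; Forster, 2002). Step 2 is what keeps $\delta_0$ independent of the number of rounds. It gives up part of the input space to reduce the norm, which leaves room to restore the amplitude.

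### 3.2 Separate Estimates

Let $\Omega(f)=\frac\lambda2\|f\|^2$ with $0<\lambda\le1$. The estimate $\hat f_\tau$ of Takeuchi et al. (2006) minimizes the empirical risk plus $\Omega$. A very large $\lambda$ produces nearly constant curves, so we ask that the method can fit one coordinate:
$$\text{for each }j\text{ there is }e_j\text{ with }\ \max_V|e_j-x_j|\le\kappa\delta_0/8\ \text{ and }\ \Omega(e_j)\le\kappa\delta_0/8.\tag{8}$$

**Corollary 6 (Constant Crossing)** *Assume (8) and $d\ge C\log(2+1/\lambda)$. There is a finitely supported distribution with the following properties.*

1. *If $\Omega(h)\le2$, $R_\tau[f]\le\inf(R_\tau+\Omega)+\kappa\delta_0/4$ and $R_{\tau'}[h]\le\inf(R_{\tau'}+\Omega)+\kappa\delta_0/4$, then $\mathrm{Cr}[f,h]>\delta_0/2$.*
2. *If $\lambda m\ge C$, then $\mathrm{Cr}[\hat f_\tau,\hat f_{\tau'}]>\delta_0/2$ with probability at least $1-Ce^{-c\lambda m}$.*

**Proof** Apply Theorem 5 with $r^2=\delta_0/(2\lambda)$ and $\bar r^2=4/\lambda$. Write $f^*=-(\ell+\ell')/2$ for the lower quantile, and note that $\Omega(g)\le\delta_0/4$. By (8) and convexity, some $u$ has $\max_V|u-f^*|\le\kappa\delta_0/8$ and $\Omega(u)\le\kappa\delta_0/8$. Suppose that
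$$\Omega(h)\le2,\qquad R_\tau[f]\le R_\tau[u]+\Omega(u)+\frac{\kappa\delta_0}4,\qquad R_{\tau'}[h]\le R_{\tau'}[g]+\Omega(g)+\frac{\kappa\delta_0}4.\tag{9}$$
Lemma 3 gives $\mathbf E|f-f^*|\le\delta_0/2$, and Theorem 5 gives $\mathrm{Cr}[f^*,h]>\delta_0$. So (9) implies $\mathrm{Cr}[f,h]>\delta_0/2$, which proves the first claim.

For the second claim, comparison with the zero function shows that both estimates have $\Omega\le1$. Their RKHS parts are thus bounded by $\sqrt{2/\lambda}$, and optimality bounds their offsets by $1+\sqrt{2/\lambda}$. This class is bounded by $4/\sqrt\lambda$ and has Rademacher average at most $4/\sqrt{\lambda m}$. By symmetrization and the bounded differences inequality (Bartlett and Mendelson, 2002), with the stated probability the empirical and true risks differ by at most $\kappa\delta_0/8$ on this class and at $u$ and $g$. Then (9) holds. ■

The first claim does not depend on how the estimates are computed. It shows that every non-crossing pair misses the optimal regularized risk by a constant at one of the levels. It also covers selection of the regularization parameter, separately at each level, from a finite list with smallest entry $\lambda$, provided the validation error is small enough.

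**Example** Take $k(x,x')=\exp(-\|x-x'\|_2^2/(2d))$. On $V$ it equals $\prod_j\big(\frac{1+b}2+\frac{1-b}2s_js_j'\big)$, where $b=e^{-1/(2d)}$ and $s_j=2x_j-1$. The coefficient of $s_js_j'$ is at least $1/(8d)$. Hence $x_j$ has an interpolant on $V$ with $\|e_j\|^2\le2d$. With $\lambda=m^{-1/2}$, Corollary 6 applies whenever $C\log m\le d\le c\sqrt m$.

### 3.3 Non-Crossing Constraints

Consider the constrained problem of Takeuchi et al. (2006) with sampling error removed:
$$\text{minimize }R_\tau[f]+\Omega(f)+R_{\tau'}[h]+\Omega(h)\quad\text{subject to }f\le h\text{ on the support of }x.\tag{10}$$

**Corollary 7 (Loss of the Quantile Property)** *Under the assumptions of Corollary 6, there is a distribution with finitely many inputs and continuous conditional laws for which every solution of (10) satisfies*
$$\Pr\{y\le f(x)\}\le\tau-c\quad\text{and}\quad\Pr\{y\le h(x)\}\ge\tau'+c .$$

**Proof** Let $p,u,g$ be as in the previous proof, let $Z$ be the support of the inputs, and put $\varepsilon=\kappa\delta_0/48$. Let $U$ be uniform on $[-1,1]$. For a probability measure $\omega$ on $Z$, define $p^\omega$ as follows. With probability $1-\varepsilon$, draw from $p$ and replace $y$ by $(1-\varepsilon)y+\varepsilon U$. Otherwise draw $x\sim\omega$ and set $y=U$.

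View (10) under $p^\omega$ as a problem in the values on $Z$. Its objective is convex and uniformly coercive in $(f,h)$, and affine in $\omega$. So there is a saddle point $(f,h;\omega)$, minimizing over feasible pairs and maximizing over $\omega$. The zero pair shows that its value is at most 2. Replacing $\omega$ by a point mass and applying Jensen's inequality gives
$$|f|,|h|\le2/(\kappa\varepsilon)\quad\text{on }Z.$$

Constant functions satisfy the constraints strictly, so there is a nonnegative Lagrange multiplier $\nu\in\mathbb R^Z$. Write $|\nu|$ for its total mass. Then $f$ minimizes $R^\omega_\tau+\Omega+\langle\nu,\cdot\rangle$, and $h$ minimizes $R^\omega_{\tau'}+\Omega-\langle\nu,\cdot\rangle$.

Suppose $|\nu|\le\kappa\varepsilon^2/4$. Since $|u|\le2$ on $Z$, we obtain $R^\omega_\tau[f]\le R^\omega_\tau[u]+\Omega(u)+\varepsilon$. The definition of $p^\omega$ gives
$$R^\omega_\tau[u]\le R_\tau[u]+5\varepsilon,\qquad R_\tau[f]\le\frac{R^\omega_\tau[f]}{1-\varepsilon}+2\varepsilon\le R^\omega_\tau[f]+6\varepsilon .$$
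The same estimates hold for $h$ and $g$. As $12\varepsilon=\kappa\delta_0/4$, the pair satisfies (9) and therefore crosses. This contradicts feasibility, so $|\nu|>\kappa\varepsilon^2/4$.

Every solution under $p^\omega$ minimizes the same Lagrangian. Differentiating in the two offsets gives $\Pr\{y\le f(x)\}=\tau-|\nu|$ and $\Pr\{y\le h(x)\}=\tau'+|\nu|$. ■

## 4. Arbitrary Function Classes

We now drop the Hilbert structure and convexity. The results apply, for instance, to bounded neural networks and tree ensembles.

### 4.1 The Optimal Rate

Let $\mathcal F$ and $\mathcal F'$ be the models used at levels $\tau$ and $\tau'$. Measuring each excess risk in its own model, put
$$L[f,g]:=\mathcal E_\tau[f]+\mathcal E_{\tau'}[g]+\mathrm{Cr}[f,g],\qquad L^*(m,d):=\inf_{\mathcal F,\mathcal F'}\ \inf_{\hat f,\hat g}\ \sup_p\ \mathbf E\,L[\hat f,\hat g].$$
The first infimum is over models containing the coordinate functions and their negatives. The second is over all estimators with values in $\mathcal F\times\mathcal F'$, whether separate, joint or randomized.

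**Theorem 8 (Optimal Rate)** *For $m\ge C$ and $\log_2m\le d\le e^{\sqrt m}$,*
$$\frac c{\log m}\le L^*(m,d)\le\frac C{\log m}.$$

We prove a structural lower bound in Section 4.2 and give a construction in Section 4.3. Section 4.4 combines them.

### 4.2 Bounding Crossing from Below

Define the population quantity
$$D:=\sup_p\ \inf_{f\in\mathcal F,\,g\in\mathcal F'}L[f,g],$$
where $p$ ranges over finitely supported distributions. Fix $\delta>D/\kappa$ and a finite set $Z$, and put $\eta=6\delta$.

For every $f\in\mathcal F$ and $g\in\mathcal F'$, some random $h\in\mathcal F'$ satisfies (4). If $g\ge f$ on $Z$, take $h=g$. Otherwise shift both functions by the same constant so that $\min_Zf=-1$. Then $f\le0$ and $g\le1$ on $Z$, so the responses of $p(f,g,\mu)$ lie in $[-1,1]$. Choose $(\tilde f,h)$ with $L[\tilde f,h]<\kappa\delta$. By Lemma 3,
$$\mathrm{Cr}[f,h]\le\mathcal E_\tau[\tilde f]/\kappa+\mathrm{Cr}[\tilde f,h]\le\delta .$$
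Thus (3) holds and Lemma 4 applies.

Without convexity we cannot average away the overshoot in (4). Instead we lower the offset steadily while the noisy maximum pushes the function back up. Balancing these two movements shows that the function spends a fixed fraction of its time near the target.

**Lemma 9 (Maximum with One-Sided Error)** *Let $\theta=9K^2\eta$, let $f_1,\dots,f_N\in\mathcal F$, and put $t=\max_if_i$. There is a random $h\in\mathcal F'$ such that, at every point of $Z$,*
$$\mathbf E(t-h)_+\le4N\theta\quad\text{and}\quad\Pr\{h\le t+\theta\}\ge\frac1{8K}.$$

**Proof** Start with a constant $h_0\ge\max_Zt$. Given $h_j$, choose $i$ uniformly, draw $h_j'$ satisfying (4) for the pair $(f_i,h_j)$, and set $h_{j+1}=h_j'-\theta$.

Fix a point of $Z$, and write $e_j=(t-h_j)_+$ and $v_j=(f_i-h_j)_+$. Conditionally on $h_j$ and $i$,
$$\mathbf Ee_{j+1}\le e_j-\tfrac12v_j+K\eta+\theta\,\mathbf 1\{h_j\le t+\theta\},\tag{11}$$
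$$\mathbf Eh_{j+1}\le h_j+2Kv_j+K\eta-\theta.\tag{12}$$
To check (11) when $v_j>0$, use $e_{j+1}\le(t-f_i)+(f_i-h_j')_++\theta$, the identity $t-f_i=e_j-v_j$, and the first part of (4). When $v_j=0$, use $e_{j+1}\le(t+\theta-h_j)_++|h_j'-h_j|$ and the second part of (4). Inequality (12) also follows from the second part, since $f_i\vee h_j=h_j+v_j$.

With probability at least $1/N$ the chosen index attains the maximum, so $\mathbf Ev_j\ge\mathbf Ee_j/N$. By (11),
$$\mathbf Ee_{j+1}\le\big(1-\tfrac1{2N}\big)\mathbf Ee_j+2\theta.$$
Since $e_0=0$, we have $\mathbf Ee_j\le4N\theta$ for every $j$.

Let $\bar v$ and $\pi$ be the averages of $\mathbf Ev_j$ and $\Pr\{h_j\le t+\theta\}$ over $0\le j<T$. Summing (11) gives $\bar v\le2\theta\pi+2K\eta$. Since $\mathbf Eh_T\ge t-4N\theta$, we can choose $T$ so large that $(\mathbf Eh_T-h_0)/T\ge-K\eta$ throughout $Z$. Summing (12) then gives
$$\theta\le2K\bar v+2K\eta\le4K\theta\pi+(4K^2+2K)\eta\le4K\theta\pi+\theta/2 .$$
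Thus $\pi\ge1/(8K)$. Take $h=h_j$ with $j$ uniform on $\{0,\dots,T-1\}$. ■

The success probability is small, but it does not depend on $N$. This allows us to alternate maxima and minima of independent copies, with each layer repairing the errors of the previous one. The idea comes from the reliable relay circuits of Moore and Shannon (1956).

Put $\beta=1/(16K)$, choose an integer $n\ge1$ with $(1-\beta)^n\le1/(8n)$, and set
$$q=\frac1{4n},\qquad\zeta=64n^2\theta .$$
Then $\zeta\le C\delta$. Bernoulli's inequality gives $n\beta\ge1/2$, so $q\le\beta/2$.

Let $\mathcal A(e)$ consist of the functions $t$ on $Z$ for which some random $h\in\mathcal F$ satisfies, at every point,
$$\Pr\{h\le t+e\}\ge1-q\quad\text{and}\quad\Pr\{h\ge t-e\}\ge\beta .$$
Define $\mathcal A'(e)$ in the same way, with $h\in\mathcal F'$ and with the bounds $1-q$ and $\beta$ interchanged.

**Lemma 10 (Errors Add)** *If $t_1,t_2\in\mathcal A(e)$, then $t_1\vee t_2$ and $t_1\wedge t_2$ belong to $\mathcal A(e+2\zeta)$.*

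**Proof** Let $t=t_1\vee t_2$. Draw $n$ independent copies of the random function for each of $t_1,t_2$, and let $t^*$ be the maximum of all $2n$ copies. At each point,
$$\Pr\{t^*<t-e\}\le(1-\beta)^n\le q/2,\qquad\Pr\{t^*\le t+e\}\ge1-2nq=\tfrac12 .$$
Conditionally on the copies, apply Lemma 9 with $N=2n$. Its output has $h<t^*-\zeta$ with probability at most $8n\theta/\zeta=q/2$. It has $h\le t^*+\zeta$ with probability at least $2\beta$. Therefore $t_1\vee t_2\in\mathcal A'(e+\zeta)$.

Reflecting the response replaces $(\mathcal F,\mathcal F',\tau,\tau')$ by $(-\mathcal F',-\mathcal F,1-\tau',1-\tau)$ and preserves $D$ and $\kappa$. So the minimum of two members of $\mathcal A'(e)$ lies in $\mathcal A(e+\zeta)$. Taking equal arguments gives $\mathcal A(e)\subset\mathcal A'(e+\zeta)\subset\mathcal A(e+2\zeta)$, and both claims follow. ■

**Theorem 11 (Crossing or Complexity)** *Let $M\ge2$, $d\ge1$ and $0<\alpha\le1$, and put $\rho=\alpha M^{-1/d}$. There are distinct points $x_1,\dots,x_M$ such that, for all models $\mathcal F,\mathcal F'$ in which $\mathcal F$ contains $\pm\alpha$ times each coordinate function,*
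$$D\ge\frac{c\rho}{\log M}\qquad\text{or}\qquad\hat{\mathcal R}(\mathcal F;x_1,\dots,x_M)\ge\frac{\beta\rho}8 .$$

**Proof** Use only the first $d'=\min\{d,\lceil\log_2M\rceil\}$ coordinates, setting the others to zero. Let $Z$ consist of $M$ points of the regular grid with $\lceil M^{1/d'}\rceil$ points per side. Their mutual distances in the maximum norm are at least $M^{-1/d}$.

For $\sigma\in\{\pm1\}^M$ define on $Z$
$$t_\sigma(x)=\max_{i:\sigma_i=1}\big(\rho/2-\alpha\|x-x_i\|_\infty\big),$$
with $t_\sigma=-\rho/2$ if no sign is positive. Then $\sigma_it_\sigma(x_i)\ge\rho/2$ for all $i$.

The function $t_\sigma$ is a maximum of at most $M$ minima, each of $2d'$ members of $\mathcal F$. It is thus computed by binary maxima and minima in depth $J\le2\lceil\log_2M\rceil$. Members of $\mathcal F$ lie in $\mathcal A(0)$, so Lemma 10 gives $t_\sigma\in\mathcal A(2J\zeta)$.

If $D<c\rho/\log M$ for a sufficiently small $c$, we can choose $\delta>D/\kappa$ with $2J\zeta\le\rho/4$. Let $\varphi$ be clipping to $[-\rho/4,\rho/4]$, and let $h$ be the random function associated with $t_\sigma$. Then
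$$\mathbf E_h\,\sigma_i\varphi(h(x_i))\ge\begin{cases}(1-2q)\rho/4&\text{if }\sigma_i=-1,\\(2\beta-1)\rho/4&\text{if }\sigma_i=1.\end{cases}$$
Averaging over $i$ and $\sigma$ shows that $\varphi\circ\mathcal F$ has Rademacher average at least $(\beta-q)\rho/4\ge\beta\rho/8$.

If $f\in\mathcal F$ is not bounded by 2, then $\varphi\circ f$ equals the constant $\varphi(1)$ or $\varphi(-1)$. We may therefore restrict to $|f|\le2$. Since $\varphi$ is 1-Lipschitz, the bound on $\hat{\mathcal R}$ follows. ■

No assumption on the complexity of $\mathcal F'$ was needed. In fixed dimension, the theorem shows that a model much simpler than the Lipschitz class has $D$ at least of order $m^{-1/d}/\log m$.

### 4.3 A Class with Vanishing Crossing

By (1), it suffices to make a class approximately closed under $\vee$ and $\wedge$. Bounding the depth of formulas does not achieve this, since the maximum of two deepest formulas is deeper still. We instead let a function gain complexity only through small changes of its values.

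**Theorem 12 (Enlarging a Model)** *For every model $\mathcal G$ and integer $J\ge1$, there is a convex model $\mathcal F\supset\mathcal G$ with $\mathcal R_m(\mathcal F)\le4^J\mathcal R_m(\mathcal G)$ for all $m$. For every distribution, every pair of levels and all $f,g\in\mathcal F$,*
$$\mathrm{Cr}[f,g]\le\frac{\mathcal E_\tau[f]+\mathcal E_{\tau'}[g]+1/J}{\tau'-\tau}.\tag{13}$$

**Proof** Let $\mathcal G^0=\operatorname{conv}\mathcal G$ and
$$\mathcal G^j=\operatorname{conv}\{f\vee g,\ f\wedge g:\ f,g\in\mathcal G^{j-1}\}.$$
These are increasing convex models. Let $\mathcal F$ be the set of endpoints $h_J$ of sequences satisfying
$$h_0\text{ is constant},\qquad h_j\in\mathcal G^j,\qquad\|h_j-h_{j-1}\|_\infty\le\frac1{2J}.$$
This is a convex model. It contains each $g\in\mathcal G$: take $h_j=b+(j/J)(g-b)$ with $b=(\sup g+\inf g)/2$.

Given sequences $(f_j)$ and $(g_j)$ ending at $f$ and $g$, put $h_0=f_0\vee g_0$ and $h_j=f_{j-1}\vee g_{j-1}$ for $j\ge1$. This sequence is admissible, and $\|h_J-f\vee g\|_\infty\le1/(2J)$. The same holds for minima. Hence $R_\tau[f\wedge g]\ge\inf_{\mathcal F}R_\tau-1/(2J)$, and likewise for $R_{\tau'}[f\vee g]$. Now (1) gives (13).

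It remains to bound the complexity. A member of $\mathcal G^j$ that vanishes at the origin is a convex combination of functions $f\vee(g+b)$ and $f\wedge(g+b)$, where $f,g\in\mathcal G^{j-1}$ vanish at the origin. Since $|f|,|g|\le1$, we may take $|b|\le2$.

Let $r=\mathcal R_m(\mathcal G^{j-1})-2/\sqrt m$. Writing maxima and minima as $\frac12(u+v\pm|u-v|)$ shows that each of the two families has Rademacher average at most $2r+2/\sqrt m$. Both contain zero, so their union has average at most $4r+4/\sqrt m$. Therefore $\mathcal R_m(\mathcal G^j)\le4\mathcal R_m(\mathcal G^{j-1})$, and $\mathcal F\subset\mathcal G^J$ completes the proof. ■

Błasiok et al. (2024) use a related hierarchy to show that loss minimization yields multicalibration for most network sizes. There the exceptional sizes depend on the distribution. Here a single class works for every distribution.

**Example** Suppose $\mathcal R_m(\mathcal G)=O(m^{-1/2})$, as for a bounded RKHS ball with offset. Fix $0<\gamma<1/2$ and take $J=\lceil\gamma\log_4m\rceil$. By (2) and (13), separate empirical risk minimizers in $\mathcal F$ have expected excess risk $O(m^{-1/2+\gamma})$ and expected crossing $O(1/\log m)$. Since the offset is free, they also keep the quantile property on the sample (Takeuchi et al., 2006, Lemma 3).

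### 4.4 Proof of Theorem 8

*Upper bound.* Let $\mathcal G$ consist of the constants and the signed coordinate functions with offsets. Then
$$\mathcal R_m(\mathcal G)\le\sqrt{2\log(2d)/m}+2/\sqrt m\le Cm^{-1/4}.$$
Apply Theorem 12 with $J=\lceil\frac18\log_4m\rceil$ and minimize the empirical risk separately at each level. By (2) and (13), $\mathbf EL\le C/\log m$.

*Lower bound.* Fix two models and an estimator. Let $M=Am$, where $A$ is a large integer depending only on the levels, and assume $m\ge A$. Apply Theorem 11 with $\alpha=1$. Since $M\le m^2$ and $d\ge\log_2m$, we have $\rho\ge1/4$. If the first alternative holds, some distribution has $L\ge c/\log m$ for every pair, and we are done.

Under the second alternative we show that the worst-case excess risk is constant. Let $x$ be uniform on $x_1,\dots,x_M$, with response $y_i$ at $x_i$. Choose the $y_i$ independently, equal to $1$ with probability $1-\tau$ and to $-1$ otherwise. Put $\xi_i=\tau$ or $\xi_i=\tau-1$ accordingly. Then $\mathbf E\xi_i=0$ and
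$$l_\tau(y_i-t)=l_\tau(y_i)-\xi_it\quad\text{for }|t|\le1.$$
Let $\bar f$ be $\hat f$ clipped to $[-1,1]$. Clipping cannot increase the risk, so
$$\mathcal E_\tau[\hat f]\ge\sup_{f\in\mathcal F_0}\frac1M\sum_i\xi_if(x_i)-\frac1M\sum_i\xi_i\bar f(x_i).$$
The last average has expectation at most $m/M$, since unobserved points contribute zero in expectation.

Because $[-\kappa,\kappa]\subset[\tau-1,\tau]$, we can couple each $\xi_i$ with a uniform sign $\sigma_i$, independently over $i$, so that $\mathbf E[\xi_i\mid\sigma_i]=\kappa\sigma_i$. Jensen's inequality now gives
$$\mathbf E\,\mathcal E_\tau[\hat f]\ge\kappa\Big(\frac\beta{32}-\frac2{\sqrt M}\Big)-\frac1A\ge\frac{\kappa\beta}{64}$$
for large $A$. Some choice of the responses attains this bound. ■

## 5. Discussion and Extensions

Excess risk and crossing behave very differently. In high dimension the excess risk can decay at nearly the parametric rate. The worst-case crossing of such estimates decays at best like $1/\log m$, and for a kernel it does not decay at all. In the regime of Theorem 8, bringing both below $\varepsilon$ requires a sample of size $e^{\Theta(1/\varepsilon)}$.

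**Scope of the Lower Bounds** The hard distributions depend on the class and on $\lambda$ or $m$. The results are therefore compatible with consistency at each fixed distribution, and with the small crossings reported by Takeuchi et al. (2006). We have not optimized the constants, and they are too small to predict crossing on a particular data set.

**Sorting** Sorted estimates do not cross and, by (1), have no greater total risk. They escape the lower bounds because they leave the class against which their risk is measured. Theorem 8 shows that, to beat the rate $1/\log m$, a method must give up near-optimality in the class in which its estimates lie. Joint fitting within that class does not suffice.

**Future Work** Our results cover arbitrary bounded constraint classes and the squared RKHS norm. We have not determined the rate for general penalties. The class of Theorem 12 is convex, but we know of no efficient algorithm for minimizing over it. It would be useful to know whether a polynomial-time risk minimizer can attain the rate $1/\log m$.

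## References

P.-C. Aubin-Frankowski and Z. Szabó. Hard shape-constrained kernel machines. In *Advances in Neural Information Processing Systems 33*, 2020.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. In *Innovations in Theoretical Computer Science*, 2024.

H. D. Bondell, B. J. Reich, and H. Wang. Noncrossing quantile regression curve estimation. *Biometrika*, 97:825–838, 2010.

V. Chernozhukov, I. Fernández-Val, and A. Galichon. Quantile and probability curves without crossing. *Econometrica*, 78:1093–1125, 2010.

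T. Ding, I. Gibbs, and R. J. Tibshirani. Calibrated multi-level quantile forecasting. arXiv:2512.23671, 2025.

R. Fakoor, T. Kim, J. Mueller, A. J. Smola, and R. J. Tibshirani. Flexible model aggregation for quantile regression. *Journal of Machine Learning Research*, 24, 2023.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *Proc. Annual Conf. Computational Learning Theory*, 1996.

D. Ghoshal and S. Chatterjee. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237, 2026.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208, 1956.

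A. Mösching and L. Dümbgen. Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics*, 14:24–49, 2020.

T. Neocleous and S. Portnoy. On monotonicity of regression quantile functions. *Statistics and Probability Letters*, 78:1226–1229, 2008.

M. Sangnier, O. Fercoq, and F. d'Alché-Buc. Joint quantile regression in vector-valued RKHSs. In *Advances in Neural Information Processing Systems 29*, 2016.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

I. Takeuchi, Q. V. Le, T. D. Sears, and A. J. Smola. Nonparametric quantile estimation. *Journal of Machine Learning Research*, 7:1231–1264, 2006.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.
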